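\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\nor}{\mathrm{nor}}
\newcommand{\bg}{\mathbf g}
\newcommand{\bn}{\mathbf n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Acceleration of Constrained Sampling:\\ A Uniform Large Deviations Approach}
\author{Claude}
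\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skew-reflected non-reversible Langevin dynamics samples a density proportional to $e^{-f}$ on a compact set in $\R^d$ with the help of a skew-symmetric matrix field $J$. Wang, Tu, Wang and Zhu proved a large deviation principle (LDP) for its empirical measure when $J$ is fixed, smooth and divergence-free and $J\bn=0$ on the boundary. They left the optimal choice of $J$ open. We prove an LDP on Lipschitz domains that is uniform over all bounded measurable skew-symmetric fields, with a finite-time error that does not depend on the size of $J$. We use it to solve the design problem. Among divergence-free fields, with or without the condition $J\bn=0$, we find the best possible rate function and asymptotic variance, and we show that one sequence of smooth fields attains them for all events and all observables. For a connected boundary and isolated critical points, oblique reflection allows unlimited acceleration exactly when $f$ has no interior local extremum, while $J\bn=0$ never does. Finally, among all fields of norm at most $\kappa$ in dimension $d\ge3$, the best uniform acceleration factor is exactly $1+\lfloor d/2\rfloor\kappa^2/d$.
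\end{abstract}

\section{Introduction}

In constrained sampling one is given a compact set $K\subset\R^d$ and a potential $f$, and one has to draw from
\begin{equation}
\mu(dx)=Z^{-1}e^{-f(x)}\,dx,\qquad x\in K.
\end{equation}
Projected Langevin Monte Carlo \cite{BEL} does this by discretizing the reversible \emph{reflected Langevin dynamics} (RLD). Since non-reversible drifts speed up diffusions in $\R^d$ \cite{HHS}, Du, Feng, Tu, Wang and Zhu \cite{DFTWZ} introduced the \emph{skew-reflected non-reversible Langevin dynamics} (SRNLD)
\begin{equation}\label{eq:sde}
dX_t=-(\Id+J(X_t))\nabla f(X_t)\,dt+\sqrt2\,dW_t-(\Id+J(X_t))\bn(X_t)\,d\ell_t .
\end{equation}
Here $J^\top=-J$ and $\nabla\cdot J=0$, the vector $\bn$ is the outward normal, and $\ell$ is the boundary local time. RLD is the case $J=0$.

The quality of such a sampler can be read from the \emph{empirical measure} $L_t=t^{-1}\int_0^t\delta_{X_s}ds$. A large deviation principle (LDP) says, informally, that $\Prob(L_t\simeq\nu)=e^{-tI_J(\nu)+o(t)}$, so a larger rate function $I_J$ means a better sampler. The main theorem of Wang, Tu, Wang and Zhu \cite{WTWZ} is such an LDP in the weak topology. It assumes that $\partial K$ and $f$ are $C^{2,\alpha}$ and that $J$ is a fixed $C^{1,\alpha}$ field with
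\begin{equation}\label{eq:old}
\nabla\cdot J=0\ \text{ in }K^\circ,\qquad J\bn=0\ \text{ on }\partial K .
\end{equation}
The second condition makes the reflection normal. They show that $I_J=I_S+I_A$, where $I_S$ is the rate function of RLD and $I_A\ge0$. They close with two problems: to quantify the variance reduction in terms of $K$ and $f$, and to optimize over $J$. The recent work \cite{AWWZ} extends the comparison $I_J\ge I_S$ to anchored dynamics, again for a fixed field and normal reflection.

For a \emph{single} process much is classical. Two-sided bounds on the transition density give an LDP \cite{DV,DS}, and Pinsky \cite{Pinsky} evaluated the rate function for diffusions with boundaries; see \cite{JK} for processes given by $L^2$ semigroups. The decomposition of the rate function is studied in \cite{RS,FS}. When one fixed drift is multiplied by a large constant, the principal eigenvalue and the asymptotic variance are governed by the first integrals of that drift \cite{BHN,DLP,HNW,RSgraph}, and a sufficiently mixing flow gives unlimited acceleration on a closed manifold \cite{CKRZ}. Optimal constant matrices are known for Gaussian targets on $\R^d$ \cite{LNP}.

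Optimizing over the fields allowed in \eqref{eq:sde} raises three further difficulties.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Uniformity.} Nearly optimal fields are large or oscillate quickly. If the $o(t)$ term depends on $J$, a large $I_J$ says nothing at a given time horizon.
\item \textbf{Conservation.} The drift $J\nabla f$ is tangent to the level sets of $f$, so it cannot mix the whole domain. For $d=3$ the condition $\nabla\cdot J=0$ locally supplies a second first integral.
\item \textbf{The boundary.} When $J\bn\ne0$, part of the non-reversibility sits on $\partial K$ and connects different level sets.
\end{enumerate}

Section~\ref{sec:main} contains the following results. Theorem~\ref{thm:ldp} is an LDP on Lipschitz domains, polytopes included, without either condition in \eqref{eq:old} and without smoothness of $J$. Its main new feature is uniformity: the error at time $t$ is $O(t^{-1/2})$ \emph{with a constant independent of $J$}, and $J$ may vary with the horizon. Theorem~\ref{thm:opt} finds the optimal rate function and variance among divergence-free fields, with and without $J\bn=0$. The answers depend only on $K$, $f$ and the observable. This solves the optimization problem of \cite{WTWZ} and gives the exact size of the best variance reduction. Theorem~\ref{thm:dich} shows that imposing $J\bn=0$ can cost an infinite factor. Theorem~\ref{thm:budget} finds the best uniform acceleration factor when only the norm of $J$ is constrained.

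Section~\ref{sec:ex} gives examples and Section~\ref{sec:end} concludes. Notation is collected in Appendix~\ref{app:not}, and the lemmas are proved in Appendix~\ref{app:proofs}.

\section{Main Results}\label{sec:main}

\begin{assumption}[Regularity]\label{as:1}
We have $d\ge2$, and $K$ is the closure of a bounded connected open set $K^\circ$ that is locally the epigraph of a Lipschitz function. The potential $f$ is Lipschitz on $K$.
\end{assumption}

\begin{assumption}[Interior Differentiability]\label{as:2}
The potential $f$ is $C^1$ in $K^\circ$.
\end{assumption}

Assumption~\ref{as:1} is in force throughout. Assumption~\ref{as:2} is needed only for Proposition~\ref{prop:design} and Theorems~\ref{thm:opt} and~\ref{thm:dich}.

We write $\|\cdot\|$ and $\ip\cdot\cdot_\mu$ for the norm and inner product of $L^2(\mu)$, and $H^1=H^1(K^\circ)$ with squared norm $\|u\|^2+\|\nabla u\|^2$. We use three classes of fields, $\cJ_\nor\subset\cJ_\dv\subset\cJ$:
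\begin{itemize}
\item $\cJ$ consists of all bounded measurable skew-symmetric matrix fields on $K$.
\item $\cJ_\dv$ consists of those with $\sum_j\partial_jJ_{ij}=0$ as distributions on $K^\circ$.
\item $\cJ_\nor$ consists of those whose extension by zero is divergence-free on $\R^d$. For $C^1$ fields this is exactly \eqref{eq:old}.
\end{itemize}
For $J\in\cJ$ and $u,v\in H^1$ put
\begin{equation}
\cA_J(u,v)=\ip{\nabla u}{J\nabla v}_\mu,\qquad \cE_J(u,v)=\ip{\nabla u}{\nabla v}_\mu+\cA_J(u,v).
\end{equation}
The generator associated with $\cE_J$ in $L^2(\mu)$ is
\[
\cL_Ju=\nabla\cdot((\Id-J)\nabla u)-\ip{(\Id+J)\nabla f}{\nabla u},
\]
with the conormal boundary condition $\ip{\nabla u}{(\Id+J)\bn}=0$.

On a Lipschitz domain, a strictly elliptic divergence-form operator with bounded measurable coefficients and conormal boundary condition generates a positive $C_0$-semigroup on $C(K)$ with a continuous kernel \cite[Section 4.1]{Nittka}. Here the semigroup $P^J_t$ preserves constants. It therefore defines a Feller process $X$, with laws $\Prob^x_J$ for $x\in K$.

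Under the smoothness assumed in \cite{WTWZ}, and for $\nabla\cdot J=0$, this process is \eqref{eq:sde}. Indeed, for H\"older $g$ the oblique problem $u-\cL_Ju=g$ has a $C^{2,\alpha}$ solution \cite[Theorem 6.31]{GT}. It\^o's formula and integration by parts show that this solution is the resolvent of both processes. A smooth field with $\nabla\cdot J\neq0$ adds the drift $\nabla\cdot J$ to \eqref{eq:sde}.

\subsection{Construction of $J(x)$ and Conserved Functions}

The functions that $J$ fails to move form the space
\[
\cN(J)=\{u\in H^1:\ \cA_J(u,\psi)=0\text{ for all }\psi\in H^1\}.
\]
We compare it with two closed subspaces that depend only on $K$ and $f$. With $a\wedge b=ab^\top-ba^\top$, let
\begin{align*}
\cN_\nor&=\{u\in H^1:\ \nabla u\wedge\nabla f=0\text{ a.e.}\},\\
\cN_\dv&=\{u\in\cN_\nor:\ \text{the trace of $u$ is constant on each component of }\partial K\}.
\end{align*}
Below, $\star$ stands for either $\nor$ or $\dv$.

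\begin{lemma}[Conserved Functions]\label{lem:cons}
If $J\in\cJ_\star$, then $\cN_\star\subset\cN(J)$. Moreover, if $J\in\cJ_\dv$ and $u\in\cN(J)$, then
\begin{equation}\label{eq:two}
\ip{\nabla u}{J\nabla f}=0\ \text{ a.e.},\qquad \int_K\ip{\nabla u}{J\nabla\varphi}\,dx=0\ \text{ for all }\varphi\in H^1 .
\end{equation}
\end{lemma}

We now build fields that, in the limit, conserve nothing else. Set
\[
[u]_J=\sup\{|\cA_J(u,\psi)|:\ \psi\in C^\infty(K),\ \|\psi\|_\infty+\|\nabla\psi\|_\infty\le1\}.
\]

\begin{definition}[Exhaustive Sequence]
A sequence $J_n\in\cJ_\star$ is \emph{exhaustive} if the following holds along every subsequence: whenever $u_n\rightharpoonup u$ in $H^1$ and $\sup_n[u_n]_{J_n}<\infty$, we have $u\in\cN_\star$.
\end{definition}

For instance, if $J\in\cJ_\star$ and $\cN(J)=\cN_\star$, then $(nJ)$ is exhaustive. In general we use periodic flows whose orbits nearly fill a cube, an idea familiar from the Anosov--Katok method \cite{AK}. Let $m=d-1$ and $Q=(0,1)^m$.

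\begin{lemma}[Space-Filling Loops]\label{lem:loop}
Let $m\ge2$. There is a sequence of divergence-free fields $V_N\in C_c^\infty(Q;\R^m)$ with the following property. For each $\varphi\in C(\bar Q)$ with $\int_Q\varphi=0$, there are Lipschitz functions $\zeta_N$ such that $\ip{V_N}{\nabla\zeta_N}\to\varphi$ in $L^2(Q)$.
\end{lemma}

A \emph{box} is a bi-Lipschitz map $\Phi:\bar Q\times[-1,1]\to\R^d$, or its image. We write $(y,z)$ for its coordinates. It is an \emph{interior box} if it lies in $K^\circ$ and $f\circ\Phi$ is a nonconstant affine function of $z$. It is a \emph{boundary box} if $\Phi^{-1}(K^\circ)=\{z>0\}$ and $\Phi^{-1}(\partial K)=\{z=0\}$. The \emph{base} of a boundary box is $\Phi(\bar Q\times\{0\})$.

\begin{lemma}[Boundary Boxes]\label{lem:box}
Let $\Sigma$ be a component of $\partial K$ and $\varepsilon>0$. The $\varepsilon$-neighborhood of $\Sigma$ contains a boundary box whose base covers $\Sigma$ up to surface measure $\varepsilon$.
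\end{lemma}

\begin{proposition}[Existence of Exhaustive Sequences]\label{prop:design}
Suppose Assumption~\ref{as:2} holds. For $d\ge2$, the class $\cJ_\dv$ contains an exhaustive sequence of $C^\infty$ fields. For $d\ge3$, the class $\cJ_\nor$ contains an exhaustive sequence of $C^\infty$ fields with compact support in $K^\circ$.
\end{proposition}

No case is lost here, since $\cJ_\nor=\{0\}$ when $d=2$.

\begin{proof}
If $d=2$, let $J$ be the rotation by $\pi/2$. The first identity in \eqref{eq:two} says that $\nabla u\wedge\nabla f=0$. The second says that $\int_{\partial K}u\,d\varphi=0$ for all smooth $\varphi$, so the trace of $u$ is locally constant. Thus $\cN(J)=\cN_\dv$ and $(nJ)$ is exhaustive. From now on $d\ge3$.

\smallskip\noindent\emph{Step 1: a field on one box.}
By the Poincar\'e lemma with compact supports, there is a skew-symmetric $\Psi_N\in C_c^\infty(Q;\R^{m\times m})$ with $\nabla\cdot\Psi_N=V_N$. With $\chi(z)=(1-z^2)_+$, define
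\[
\tilde J_N(y,z)=\begin{pmatrix}-\chi'(z)\Psi_N(y)&\chi(z)V_N(y)\\-\chi(z)V_N(y)^\top&0\end{pmatrix}.
\]
This field is bounded, skew-symmetric and divergence-free on $\R^d$. Given a box $\Phi$, define $J$ by
\[
J\circ\Phi=|\det D\Phi|^{-1}D\Phi\,\tilde J_N\,D\Phi^\top,
\]
and let $J=0$ off the box. Write $\tilde u=u\circ\Phi$. The change of variables turns $\ip{\nabla u}{J\nabla v}\,dx$ into $\ip{\nabla\tilde u}{\tilde J_N\nabla\tilde v}\,dy\,dz$. The latter has integral zero for all Lipschitz $\tilde u,\tilde v$. Taking $u=x_i$ shows that $J$ is divergence-free on $\R^d$.

\smallskip\noindent\emph{Step 2: a family of boxes.}
Let $\mathcal B$ be a finite family of disjoint interior and boundary boxes, and let $J_{\mathcal B,N}$ be the sum of their fields. Let $\cN(\mathcal B)$ be the closed space of $u\in H^1$ that satisfy $\nabla u\wedge\nabla f=0$ on each interior box and have constant trace on each base. We claim that
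\begin{equation}\label{eq:step2}
u_N\in\cN(J_{\mathcal B,N}),\quad u_N\rightharpoonup u\text{ in }H^1\quad\Longrightarrow\quad u\in\cN(\mathcal B),
\end{equation}
also along subsequences.

On an interior box, the first identity in \eqref{eq:two} reads $\ip{V_N}{\nabla_y\tilde u_N}=0$. Hence
\[
\int\tilde u_N\,\theta(z)\ip{V_N}{\nabla\zeta_N}\,dy\,dz=0
\]
for all continuous $\theta$. By Lemma~\ref{lem:loop}, $\int\tilde u\,\theta(z)\varphi(y)\,dy\,dz=0$ whenever $\int_Q\varphi=0$. So $\tilde u$ depends only on $z$.

On a boundary box, use the second identity in \eqref{eq:two} with the test function $\zeta(y)\theta(z)$, where $\zeta\in C_c^\infty(Q)$, $\theta\in C_c^\infty(-1,1)$ and $\theta(0)=1$. The field $\tilde J_N\nabla(\zeta\theta)$ is smooth and divergence-free. The divergence theorem on $\{z>0\}$ therefore gives
\[
\int_Q\tilde u_N(y,0)\ip{V_N}{\nabla\zeta}\,dy=0 .
\]
By cutoff and mollification this holds for all Lipschitz $\zeta$. Lemma~\ref{lem:loop} now shows that $\tilde u(\cdot,0)$ is constant, which proves \eqref{eq:step2}.

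\smallskip\noindent\emph{Step 3: filling the domain.}
We choose families $\mathcal B_n$. If $\star=\dv$, start with one boundary box for each component of $\partial K$. By Lemma~\ref{lem:box} they can be taken disjoint, of total volume at most $1/n$, and with bases that miss surface measure at most $1/n$. If $\star=\nor$, use no boundary boxes.

What remains of $\{x\in K^\circ:\nabla f\ne0\}$ is open. It is covered by $C^1$ charts consisting of $f$ and $d-1$ Euclidean coordinates. Choose finitely many charts that cover it up to a small volume. In each chart in turn, fill the part not yet used with finitely many disjoint closed coordinate cubes, again up to a small volume. This gives disjoint interior boxes that miss volume at most $1/n$.

Suppose $u_n\in\cN(\mathcal B_n)$ and $u_n\rightharpoonup u$. Then $\nabla u_n\wedge\nabla f$ is bounded in $L^2$ and vanishes off a set of volume $2/n$, so $u\in\cN_\nor$. If $\star=\dv$, the traces converge in $L^2(\partial K)$, and on each component they are constant off a set of measure $1/n$. In both cases $u\in\cN_\star$.

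\smallskip\noindent\emph{Step 4: amplitude and smoothing.}
The closed unit ball $\mathbb B$ of $H^1$ is compact for the $L^2$ distance, which metrizes its weak topology. For $S,S'\subset\mathbb B$ let $e(S,S')=\sup_{u\in S}\operatorname{dist}_{L^2}(u,S')$, and put $S(J)=\{u\in\mathbb B:[u]_J\le1\}$. By compactness and Step 3,
\[
e(\cN(\mathcal B_n)\cap\mathbb B,\ \cN_\star\cap\mathbb B)\to0 .
\]
By Step 2 we can choose $N$ so that $J_n'=J_{\mathcal B_n,N}$ satisfies $e(\cN(J_n')\cap\mathbb B,\cN(\mathcal B_n)\cap\mathbb B)\le1/n$. As $s\to\infty$, the compact sets $S(sJ'_n)$ decrease to $\cN(J'_n)\cap\mathbb B$. So we can choose $s_n$ with $e(S(s_nJ'_n),\cN(J'_n)\cap\mathbb B)\le1/n$.

Let $J_n$ be a mollification of $2s_nJ'_n$ within distance $1$ of it in $L^2(\mu)$. It is divergence-free on $\R^d$. For $\star=\nor$ it is supported in $K^\circ$ if the mollifier is narrow. Moreover $S(J_n)\subset S(s_nJ_n')$. Hence $e(S(J_n),\cN_\star\cap\mathbb B)\to0$. Any sequence $u_n$ as in the definition has a fixed positive multiple in $S(J_n)$, so $(J_n)$ is exhaustive.
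\end{proof}

\subsection{Preliminaries: Uniform Ergodicity}

Nash's argument is insensitive to the antisymmetric part of a form, a fact used for incompressible drifts in \cite{CKRZ}. It gives a mixing time that works for all $J$.

\begin{lemma}[Uniform Ergodicity]\label{lem:erg}
For every $J\in\cJ$, the measure $\mu$ is invariant and $P_t^J$ decays exponentially on the mean-zero subspace $L^2_0(\mu)$. There is $T=T(K,f)$ such that
\[
\tfrac12\mu\le P_T^J(x,\cdot)\le\tfrac32\mu\qquad\text{for all }J\in\cJ,\ x\in K .
\]
\end{lemma}

For $g\in L_0^2(\mu)$, the asymptotic variance of $L_t(g)=\int g\,dL_t$ is therefore
\begin{equation}\label{eq:var}
\sigma^2_{g,J}=2\int_0^\infty\mu(gP^J_tg)\,dt=2\mu(gu)=2\|\nabla u\|^2,
\end{equation}
where $u\in H^1$ is the mean-zero solution of the Poisson equation $\cE_J(u,v)=\mu(gv)$, $v\in H^1$.

\subsection{The G\"artner--Ellis Framework}

\subsubsection{Feynman--Kac Semigroup and Principal Eigenfunctions}

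Let $B(K)$ be the space of bounded Borel functions on $K$.

\begin{lemma}[Uniform Eigenfunction Bounds]\label{lem:eig}
Let $J\in\cJ$ and $g\in B(K)$ with $\|g\|_\infty\le M$. There are $\lambda=\lambda_J(g)\in[-M,M]$ and $\phi,\phi^*\in H^1$ with $\mu(\phi\phi^*)=1$ such that
\begin{equation}\label{eq:eig}
\cE_J(\phi,v)=\mu((g-\lambda)\phi v),\qquad \cE_{-J}(\phi^*,v)=\mu((g-\lambda)\phi^*v),\qquad v\in H^1 .
\end{equation}
With a constant $C=C(K,f,M)$, we have $C^{-1}\le\phi,\phi^*\le C$ and
\begin{equation}\label{eq:mgf}
\big|\log\E_J^xe^{tL_t(g)}-t\lambda_J(g)\big|\le C\qquad\text{for all }t>0,\ x\in K .
\end{equation}
\end{lemma}

\subsubsection{The Rate Function and Its Decomposition}

Suppose $\nu=h^2\mu\in\cP(K)$ with $0\le h\in H^1$. Let $G_h$ be the closure of $\{h\nabla\omega:\omega\in C^\infty(K)\}$ in $L^2(\mu;\R^d)$, and let $\Pi_h$ be the orthogonal projection onto it. Define
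\begin{equation}\label{eq:rate}
I_J(\nu)=I_S(\nu)+I_A(\nu),\qquad I_S(\nu)=\|\nabla h\|^2,\qquad I_A(\nu)=\|\Pi_h(J\nabla h)\|^2 .
\end{equation}
For all other $\nu$, set $I_J(\nu)=I_S(\nu)=\infty$. Part (a) of the next lemma is a density statement of the kind known from Markov uniqueness \cite{RZ,CF}.

\begin{lemma}[Properties of $I_J$]\label{lem:rate}
Let $J\in\cJ$, and let $\nu=h^2\mu$ be as above.
\begin{enumerate}[label=(\alph*)]
\item If $\omega\in H^1$ is bounded and $h\nabla\omega\in L^2$, then $h\nabla\omega\in G_h$. Also $\nabla h\in G_h$.
\item $I_J(\nu)=\|\Pi_h(\Id+J)\nabla h\|^2$. The function $I_J$ is convex, and its level sets are compact in total variation.
\item If $h\in\cN(J)$, then $I_A(\nu)=0$. In general, $[h-\log(1+h)]_J\le\sqrt{I_A(\nu)}\,\big(1+\sqrt{I_S(\nu)}\big)$.
\end{enumerate}
\end{lemma}

The next lemma makes $\lambda_J$ differentiable uniformly in $J$. Its proof combines the right and left eigenfunctions so that $J$ cancels.

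\begin{lemma}[Variational Formula and Uniform Differentiability]\label{lem:dual}
In the setting of Lemma~\ref{lem:eig},
\[
\lambda_J(g)=\max_{\nu\in\cP(K)}\{\nu(g)-I_J(\nu)\},
\]
and $\nu_g=\phi\phi^*\mu$ is a maximizer. With $C=C(K,f,M)$,
\begin{equation}\label{eq:c11}
0\le\lambda_J(g+g')-\lambda_J(g)-\nu_g(g')\le C\|g'\|_\infty^2\qquad\text{for all }g'\in B(K).
\end{equation}
\end{lemma}

\subsection{Uniform Large Deviation Principle}

We give $\cP(K)$ the $\sigma$-field and the topology generated by the maps $\nu\mapsto\nu(g)$, $g\in B(K)$. This is the $\tau$-topology, which is finer than the weak topology. We say that a sequence $(J_n)$ \emph{satisfies the LDP with rate function $I$} if, for all $t_n\to\infty$, all $x_n\in K$ and all measurable $\Gamma$,
\begin{equation}\label{eq:ldp}
-\inf_{\Gamma^\circ}I\le\liminf_n\frac{\log\Prob^{x_n}_{J_n}(L_{t_n}\in\Gamma)}{t_n}\le\limsup_n\frac{\log\Prob^{x_n}_{J_n}(L_{t_n}\in\Gamma)}{t_n}\le-\inf_{\bar\Gamma}I .
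\end{equation}
No relation between $t_n$ and the size of $J_n$ is imposed.

\begin{theorem}[Uniform LDP for Empirical Measures]\label{thm:ldp}
Suppose Assumption~\ref{as:1} holds.
\begin{enumerate}[label=(\alph*)]
\item Every fixed $J\in\cJ$ satisfies the LDP with the good convex rate function \eqref{eq:rate}, and $I_S\le I_J\le(1+\|J\|_\infty^2)I_S$.
\item Let $\bg\in B(K)^k$ and let $F:\R^k\to\R$ be $R$-Lipschitz. There is $C=C(K,f,k,\|\bg\|_\infty,R)$ such that, for all $t\ge1$,
\[
\sup_{J\in\cJ}\ \sup_{x\in K}\ \Big|\frac1t\log\E^x_Je^{tF(L_t(\bg))}-\sup_\nu\{F(\nu(\bg))-I_J(\nu)\}\Big|\le\frac C{\sqrt t}.
\]
\item Let $J_n\in\cJ$, and let $I:\cP(K)\to[0,\infty]$ be convex with compact level sets. If $\lambda_{J_n}(g)\to\sup_\nu\{\nu(g)-I(\nu)\}$ for every $g\in B(K)$, then $(J_n)$ satisfies the LDP with rate function $I$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (c).} Let $\Lambda(g)$ be the limit. It is finite and convex. By \eqref{eq:c11},
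\[
\Lambda(g+g')+\Lambda(g-g')-2\Lambda(g)\le2C\|g'\|_\infty^2 .
\]
So for $\bg\in B(K)^k$ the function $\theta\mapsto\Lambda(\ip\theta\bg)$ is differentiable on $\R^k$. By \eqref{eq:mgf} it is the limiting scaled cumulant generating function of $L_{t_n}(\bg)$. It is also the Legendre transform of
\[
I_\bg(y)=\inf\{I(\nu):\nu(\bg)=y\},
\]
which is convex and lower semicontinuous. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} therefore gives the LDP for $L_{t_n}(\bg)$ with rate function $I_\bg$.

The sets $\{\nu:\nu(\bg)\in O\}$ with $O$ open form a base of the topology, so the lower bound in \eqref{eq:ldp} follows. For the upper bound let $a<\inf_{\bar\Gamma}I$. Cover the compact set $\{I\le a\}$ by finitely many basic sets disjoint from $\bar\Gamma$. Their union again has the form $\{\nu(\bg)\in O\}$. Then $\Gamma\subset\{\nu(\bg)\notin O\}$ and $I_\bg\ge a$ off $O$, so the limit superior is at most $-a$.

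\textbf{Part (a).} Apply (c) with $J_n=J$, using Lemmas~\ref{lem:rate} and~\ref{lem:dual}. The two inequalities follow from \eqref{eq:rate}.

\textbf{Part (b).} Write $Y=L_t(\bg)$ and $\lambda(\theta)=\lambda_J(\ip\theta\bg)$. For $y\in\R^k$ let
\[
H(y)=\min_{|\theta|\le R}\{\lambda(\theta)-\ip\theta y\}.
\]
Fix a minimizer $\theta$, and put $\nu_\theta=\nu_{\ip\theta\bg}$ and $\bar y=\nu_\theta(\bg)=\nabla\lambda(\theta)$. The optimality condition is $\ip\theta{\bar y-y}=-R|\bar y-y|$. Hence
\begin{equation}\label{eq:H}
F(y)+H(y)=F(y)-R|\bar y-y|+\lambda(\theta)-\ip\theta{\bar y}\le F(\bar y)-I_J(\nu_\theta).
\end{equation}

For the upper bound, cover the range of $Y$ by at most $Ct^k$ balls of radius $1/t$. For the ball centered at $y$, \eqref{eq:mgf} gives
\[
\E_J^x\big[e^{tF(Y)};|Y-y|\le1/t\big]\le e^{2R+tF(y)}\,\E^x_Je^{t\ip\theta{Y-y}}\le Ce^{t(F(y)+H(y))}.
\]
Summing and using \eqref{eq:H} proves the upper bound, with error $(C+k\log t)/t$.

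For the lower bound, fix $\nu$ and take $y=\nu(\bg)$. Lemma~\ref{lem:dual} gives $H(y)\ge-I_J(\nu)$. Let $\tilde\E$ be the expectation after tilting $\Prob_J^x$ by $e^{t\ip\theta Y}$. By \eqref{eq:mgf} and \eqref{eq:c11}, $\tilde\E e^{\pm\sqrt t(Y_i-\bar y_i)}\le C$ for each $i$. Thus $\tilde\E|Y-\bar y|\le C/\sqrt t$. Jensen's inequality now yields
\[
\frac1t\log\E^x_Je^{tF(Y)}\ge\lambda(\theta)-\frac Ct+\tilde\E[F(Y)-\ip\theta Y]\ge F(\bar y)-I_J(\nu_\theta)-\frac C{\sqrt t}.
\]
By \eqref{eq:H}, the right side is at least $F(\nu(\bg))-I_J(\nu)-C/\sqrt t$.
\end{proof}

Let $\delta>0$ and $a\ge0$. Taking $F(y)=-(a+1)|y-\nu(\bg)|/\delta$ in part (b) gives, for $t\ge1$,
\begin{equation}\label{eq:low}
I_J(\nu)\le a\quad\Longrightarrow\quad\Prob^x_J\big(|L_t(\bg)-\nu(\bg)|<\delta\big)\ge e^{-ta-C\sqrt t}-e^{-t(a+1)},
\end{equation}
where $C$ does not depend on $J$, $x$, $\nu$ or $t$.

\begin{remark}[The Boundary Term]
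For smooth data with $\nabla\cdot J=0$ and $\nu=e^v\mu$, integration by parts gives
\[
I_A(\nu)=\sup_\psi\Big\{-\int_K\psi\ip{J\nabla f}{\nabla v}\,d\nu-\int_{\partial K}\psi\ip{J\bn}{\nabla v}\frac{e^{v-f}}Z\,dS-\int_K|\nabla\psi|^2d\nu\Big\}.
\]
If $J\bn=0$, the surface integral vanishes and this is the expression in \cite{WTWZ}. Theorem~\ref{thm:ldp} needs none of the admissibility conditions on $v$ imposed there.
\end{remark}

\subsection{Optimal Rate Function and Optimal Variance Reduction}

For $\star\in\{\nor,\dv\}$ and $g\in L^2_0(\mu)$, define
\begin{equation}\label{eq:star}
I_\star(\nu)=\begin{cases}I_S(\nu),&\sqrt{d\nu/d\mu}\in\cN_\star,\\ \infty,&\text{otherwise},\end{cases}
\qquad
\sigma^2_{g,\star}=2\sup_{v\in\cN_\star}\big\{2\mu(gv)-\|\nabla v\|^2\big\}.
\end{equation}

\begin{theorem}[Optimal LDP and Optimal Variance]\label{thm:opt}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold, and $d\ge3$ if $\star=\nor$.
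\begin{enumerate}[label=(\alph*)]
\item For all $\nu$ and $g$, we have $\sup_{J\in\cJ_\star}I_J(\nu)=I_\star(\nu)$ and $\inf_{J\in\cJ_\star}\sigma^2_{g,J}=\sigma^2_{g,\star}$.
\item Every sequence $J_n\in\cJ_\star$ satisfies the lower bound in \eqref{eq:ldp} with $I=I_\star$.
\item Every exhaustive sequence, in particular the smooth one of Proposition~\ref{prop:design}, satisfies the LDP with rate function $I_\star$. Moreover, $\sigma^2_{g,J_n}\to\sigma^2_{g,\star}$ uniformly over $\|g\|\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Rate functions.} Lemmas~\ref{lem:cons} and~\ref{lem:rate}(c) give $I_J\le I_\star$ for $J\in\cJ_\star$. Together with \eqref{eq:low}, this proves (b).

Let $(J_n)$ be exhaustive. Suppose that $\nu_n=h_n^2\mu$ and that $I_{J_n}(\nu_n)$ is bounded along a subsequence. Along a further subsequence, $h_n\to h$ weakly in $H^1$ and strongly in $L^2$. Then $\nu_n\to\nu=h^2\mu$ in total variation.

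Put $\beta(s)=s-\log(1+s)$. We have $\beta(h_n)\rightharpoonup\beta(h)$ in $H^1$, and $[\beta(h_n)]_{J_n}$ is bounded by Lemma~\ref{lem:rate}(c). Hence $\beta(h)\in\cN_\star$. Since $\beta'>0$ on $(0,\infty)$ and $\nabla h=0$ a.e.\ on $\{h=0\}$, also $h\in\cN_\star$. Along this subsequence, therefore,
\begin{equation}\label{eq:liminf}
I_\star(\nu)=\|\nabla h\|^2\le\liminf_nI_{J_n}(\nu_n).
\end{equation}

Constant sequences $\nu_n=\nu$ show that $\sup_JI_J=I_\star$. In particular, $I_\star$ is convex with compact level sets. Next let $\nu_n$ be the maximizer in Lemma~\ref{lem:dual} for $J_n$ and $g\in B(K)$. Then $I_{J_n}(\nu_n)\le2\|g\|_\infty$, and \eqref{eq:liminf} gives
\[
\limsup_n\lambda_{J_n}(g)\le\sup_\nu\{\nu(g)-I_\star(\nu)\}.
\]
Each $\lambda_{J_n}(g)$ is at least the right side, because $I_{J_n}\le I_\star$. Theorem~\ref{thm:ldp}(c) gives the LDP.

\textbf{Variances.} Let $J\in\cJ_\star$, and let $u$ be as in \eqref{eq:var}. For $v\in\cN_\star$ we have $\cA_J(u,v)=0$, so $\ip{\nabla u}{\nabla v}_\mu=\mu(gv)$. It follows that
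\begin{equation}\label{eq:gap}
\sigma^2_{g,J}-\sigma^2_{g,\star}=2\inf_{v\in\cN_\star}\|\nabla u-\nabla v\|^2\ge0 .
\end{equation}
Now let $\|g_n\|\le1$, and let $u_n$ solve the Poisson equation for $J_n$ and $g_n$. By the Poincar\'e inequality, $u_n$ is bounded in $H^1$. The equation gives $[u_n]_{J_n}\le\|g_n\|+\|\nabla u_n\|$. Thus every subsequence has a further subsequence with $u_n\rightharpoonup u\in\cN_\star$. Since $\cA_{J_n}(u_n,u_n-u)=0$,
\[
\|\nabla u_n-\nabla u\|^2=\mu(g_n(u_n-u))-\ip{\nabla u}{\nabla u_n-\nabla u}_\mu\to0 .
\]
With \eqref{eq:gap}, this proves the uniform convergence and the formula for the infimum.
\end{proof}

We can now compare normal and oblique reflection.

\begin{theorem}[Unlimited Acceleration]\label{thm:dich}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{enumerate}[label=(\alph*)]
\item Let $f$ be nonconstant and $g=f-\mu(f)$. Every $J\in\cJ_\nor$ satisfies
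\[
\sigma^2_{g,J}\ge2\|g\|^4/\|\nabla f\|^2>0,
\]
and $I_J(\nu)=I_S(\nu)<\infty$ for all $\nu\propto e^{sf}\mu$, $s\in\R$.
\item Let $\partial K$ be connected, and let the critical points of $f$ in $K^\circ$ be isolated. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $f$ has no local minimum and no local maximum in $K^\circ$;
\item $I_\dv(\nu)=\infty$ for every $\nu\ne\mu$;
\item $\inf_{J\in\cJ_\dv}\sup_{\|g\|\le1}\sigma^2_{g,J}=0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part (a).} Smooth functions of $f$ belong to $\cN_\nor\subset\cN(J)$. The statement about $I_J$ follows from Lemma~\ref{lem:rate}(c). For the variance, use \eqref{eq:gap} and maximize over $v=sf$ in \eqref{eq:star}.

\textbf{Part (b).} Suppose $f$ has a local extremum at $x_0\in K^\circ$, say a minimum. It is strict, because $x_0$ is an isolated critical point. For a small ball $B$ around $x_0$ and then a small $\varepsilon>0$, the function $u=(f(x_0)+\varepsilon-f)_+\mathbf 1_B$ is a nonconstant element of $\cN_\dv$. Then (ii) fails at $\nu\propto u^2\mu$, and (iii) fails because $\sigma^2_{u-\mu(u),\dv}>0$.

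Conversely, assume (i). By Theorem~\ref{thm:opt} it suffices to show that every $u\in\cN_\dv$ is constant. Subtract the trace and replace $u$ by $\min(|u|,1)$. Extend $u$ by zero and extend $f$ to a Lipschitz function on $\R^d$. The bounded field $u\nabla f$ is curl-free on $\R^d$, because $\nabla u\wedge\nabla f=0$. So $u\nabla f=\nabla w$ with $w$ Lipschitz. The function $w$ is locally constant outside $K$, hence locally constant on $\partial K$. We normalize it to vanish there.

Suppose $\max_Kw>0$. Among the maximizers of $w$ in $K$, choose $x_0$ with the largest value of $f$. Take a closed ball $\bar B(x_0,2r)\subset K^\circ$ with no critical point except possibly $x_0$. Off the critical set, choose a smooth vector field $\xi$ with $|\xi|\le1$ and $\ip\xi{\nabla f}\ge|\nabla f|/2$. Then $\ip\xi{\nabla w}\ge0$ a.e. Hence $w$ is nondecreasing along almost every integral curve of $\xi$, and by continuity along all of them.

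By (i), there are $x_k\to x_0$ with $f(x_k)>f(x_0)$. The compact set $\{f\ge f(x_k)\}\cap\bar B(x_0,2r)$ has no critical point, so the integral curve from $x_k$ leaves the ball, at a point $y_k$. For large $k$ it crosses the shell $r\le|x-x_0|\le2r$, where $f$ gains at least some $c>0$ independent of $k$. A limit point $y$ of $(y_k)$ satisfies $w(y)\ge w(x_0)$ and $f(y)\ge f(x_0)+c$. This contradicts the choice of $x_0$.

Thus $w\le0$ on $K$. The same argument for $(-w,-f)$ gives $w\ge0$. Hence $u\nabla f=0$, and so $u=0$ a.e.
\end{proof}

\subsection{Sharp Acceleration Under a Norm Constraint}

We finally drop the divergence condition and bound the operator norm instead. For $\kappa\ge0$ let
\begin{equation}
c_d(\kappa)=1+\frac{\lfloor d/2\rfloor}d\,\kappa^2 .
\end{equation}
In homogenization, this value comes from the upper bound of Avellaneda and Majda \cite{AM} on the effective diffusivity of a stationary flow. They also constructed flows that realize their bounds. The laminates in the next lemma follow that idea and Schulgasser's polycrystal construction \cite{Sch}.

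\begin{lemma}[Laminates]\label{lem:lam}
Let $d\ge3$. There are smooth $J_n\in\cJ$, with compact support in $K^\circ$ and $\|J_n\|_\infty\le\kappa$, such that the following holds along every subsequence. If $u_n\rightharpoonup u$ in $H^1$ and $\cL_{J_n}u_n$ is bounded in $L^2$, then $\cE_{J_n}(u_n,v)\to c_d(\kappa)\cE_0(u,v)$ for all $v\in H^1$.
\end{lemma}

The matching bound has to hold for all fields, with no stationarity and no separation of scales.

\begin{lemma}[Test Measures]\label{lem:test}
Let $\varepsilon>0$. There are a closed ball $B$ and measures $\nu_z=h_z^2\mu\ne\mu$, $z\in B$, with $z\mapsto h_z$ continuous into $H^1$, such that the following holds. For each $J\in\cJ$ with $\|J\|_\infty\le\kappa$, some $z\in B$ satisfies $I_J(\nu_z)\le(c_d(\kappa)+\varepsilon)I_S(\nu_z)$.
\end{lemma}

\begin{theorem}[Optimal Acceleration Factor]\label{thm:budget}
Suppose Assumption~\ref{as:1} holds and $d\ge3$.
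\begin{enumerate}[label=(\alph*)]
\item The sequence of Lemma~\ref{lem:lam} satisfies the LDP with rate function $c_d(\kappa)I_S$. Moreover, $\sigma^2_{g,J_n}\to\sigma^2_{g,0}/c_d(\kappa)$ for every $g\in L^2_0(\mu)$.
\item Let $J_n\in\cJ$ with $\|J_n\|_\infty\le\kappa$. If the upper bound in \eqref{eq:ldp} holds with $I=c'I_S$, $c'>0$, for some $t_n\to\infty$ and $x_n\in K$, then $c'\le c_d(\kappa)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $c=c_d(\kappa)$.

\textbf{Part (a).} Fix $g\in B(K)$, and let $\phi_n$ be the eigenfunction of Lemma~\ref{lem:eig} for $J_n$. Taking $v=\phi_n$ in \eqref{eq:eig} shows that $\phi_n$ is bounded in $H^1$. Consider any subsequence with $\phi_n\rightharpoonup\phi\ge C^{-1}$ and $\lambda_{J_n}(g)\to\lambda$. By Lemma~\ref{lem:lam},
\[
c\,\cE_0(\phi,v)=\mu((g-\lambda)\phi v),\qquad v\in H^1 .
\]
Take for $v$ the positive eigenfunction associated with $J=0$ and $g/c$. Since $\cE_0$ is symmetric, we get
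\[
\lambda=c\lambda_0(g/c)=\sup_\nu\{\nu(g)-cI_S(\nu)\}.
\]
Theorem~\ref{thm:ldp}(c) gives the LDP. In the same way, the solutions of the Poisson equations converge weakly to $1/c$ times the solution for $J=0$. The limit of the variances follows from \eqref{eq:var}.

\textbf{Part (b).} Let $\varepsilon\in(0,1)$, and choose $z_n$ for $J_n$ by Lemma~\ref{lem:test}. Along a subsequence $z_n\to z$, and eventually $I_{J_n}(\nu_{z_n})\le(c+2\varepsilon)I_S(\nu_z)$. By lower semicontinuity there are $\bg$ and $\delta$ such that $I_S\ge(1-\varepsilon)I_S(\nu_z)$ on the closed set
\[
\Gamma=\{\nu:|\nu(\bg)-\nu_z(\bg)|\le2\delta\}.
\]
Apply \eqref{eq:low} at $\nu_{z_n}$. It shows that the limit superior in \eqref{eq:ldp} for this $\Gamma$ is at least $-(c+2\varepsilon)I_S(\nu_z)$. Since $0<I_S(\nu_z)<\infty$, we obtain $c'(1-\varepsilon)\le c+2\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

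\subsection{Constrained Bayesian Linear Regression}

Let $K$ be a convex body, for example an $\ell_p$ ball with $1\le p\le\infty$. No smoothing of $K$ is needed. Let $f(x)=\frac12\sum_j(y_j-\ip{a_j}x)^2$, where the $a_j$ span $\R^d$. The only critical point of $f$ is the least squares estimator $\hat x$.

By Theorem~\ref{thm:dich}, SRNLD can be accelerated without limit exactly when $\hat x\notin K^\circ$. In that case one sequence of smooth fields drives all asymptotic variances to zero and makes all deviations from $\mu$ superexponentially unlikely. Under $J\bn=0$, the asymptotic variance of the observable $f$ stays bounded below, wherever $\hat x$ lies.

\subsection{A Constant Matrix That Is Optimal}

Let $K$ be the unit ball in an even dimension $d$, and let $f(x)=x_1$. Let $J$ be the constant matrix with $J_{i,i+1}=1=-J_{i+1,i}$ and no other nonzero entries. Multiples of this matrix serve as a baseline in the experiments of \cite{WTWZ}. We claim that $\cN(J)$ contains only constants. Then $(nJ)$ is exhaustive in $\cJ_\dv$, and
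\[
\sup_{\|g\|\le1}\sigma^2_{g,nJ}\to0,\qquad\text{whereas}\qquad\inf_{J'\in\cJ_\nor}\sigma^2_{x_1-\mu(x_1),J'}\ge2\operatorname{Var}_\mu(x_1)^2 .
\]

To prove the claim, let $u\in\cN(J)$. Since $Je_1=-e_2$, the first identity in \eqref{eq:two} gives $\partial_2u=0$. So the trace of $u$ is invariant under the reflection with normal $e_2$. The second identity gives $\int_{\partial K}u\ip{Jx}{\nabla\varphi}\,dS=0$ for smooth $\varphi$, so the trace is also invariant under the rotations $e^{sJ}$. It is therefore invariant under the closed group generated by the reflections with normals $e^{sJ}e_2$, $s\in\R$.

These normals form a connected set. They span $\R^d$, because $e_1$ is cyclic for $J$ and $J$ is invertible. Hence the group is infinite and irreducible. An infinite irreducible closed subgroup of $O(d)$ generated by reflections equals $O(d)$ \cite{EP}. So the trace is constant, and $\partial_2u=0$ makes $u$ constant.

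\section{Concluding Remarks}\label{sec:end}

The LDP for skew-reflected Langevin dynamics holds uniformly over all bounded skew-symmetric fields, and this makes it possible to optimize at the level of probabilities. With normal reflection, the fluctuations that no divergence-free field can suppress are those whose density is constant along the level sets of $f$. With oblique reflection, the density must also be constant on each boundary component.

All our results concern continuous time. They do not conflict with the experiments of \cite{WTWZ}, which favor $J\bn=0$ for discretized chains at a fixed step size. The sequences of Theorem~\ref{thm:opt} carry no norm bound, and we give no rate in $n$. Those of Theorem~\ref{thm:budget} are bounded, but they require the large drift $\nabla\cdot J_n$. The optimum under both constraints $\nabla\cdot J=0$ and $\|J\|_\infty\le\kappa$, and the optimum once discretization cost is counted, remain open.

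\appendix
\section{Summary of Notations}\label{app:not}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$|\cdot|$, $\|\cdot\|$ & Euclidean norm, $L^2(\mu)$ norm\\
$\|J\|_\infty$ & Essential supremum of the operator norm of $J(x)$\\
$C^\infty(K)$ & Restrictions to $K$ of smooth functions on $\R^d$\\
$\cJ$, $\cJ_\dv$, $\cJ_\nor$ & All fields; those with $\nabla\cdot J=0$; those with also $J\bn=0$\\
$\cE_J$, $\cA_J$ & Form of the process and its antisymmetric part\\
$\cN(J)$, $\cN_\star$ & Functions conserved by $J$; by the whole class $\cJ_\star$\\
$\lambda_J(g)$ & Scaled cumulant generating function\\
$I_J$, $I_S$, $I_\star$ & Rate function for $J$; for RLD; optimal in $\cJ_\star$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Technical Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:cons}}

The map $\psi\mapsto\varphi=\psi e^{-f}/Z$ is a bijection of $H^1$, and
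\begin{equation}\label{eq:split}
\cA_J(u,\psi)=\int_K\ip{\nabla u}{J\nabla\varphi}\,dx+\int_K\varphi\ip{\nabla u}{J\nabla f}\,dx .
\end{equation}
The first integral is antisymmetric and continuous in $(u,\varphi)\in H^1\times H^1$. For smooth functions it equals $\sum_{i,j}\int_KJ_{ij}\partial_j(\varphi\,\partial_iu)\,dx$. So it vanishes identically if $J\in\cJ_\nor$. If $J\in\cJ_\dv$, it vanishes when $u$ is smooth and locally constant near $\partial K$. By density, it then vanishes whenever one of its two arguments has constant trace on each boundary component.

The second integral vanishes if $\nabla u\wedge\nabla f=0$. This proves $\cN_\star\subset\cN(J)$. If $J\in\cJ_\dv$ and $u\in\cN(J)$, test functions $\varphi\in C_c^\infty(K^\circ)$ give the first identity in \eqref{eq:two}. Then \eqref{eq:split} gives the second. \qed

\subsection{Proof of Lemma~\ref{lem:loop}}

Let $N\ge4$ be even, and cut $Q$ into cells of side $1/N$. They form $N^{m-1}$ columns in the direction $e_m$, each with levels $1,\dots,N$. Order the columns so that consecutive ones are adjacent.

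Define a closed polygon $\gamma$ through the cell centers as follows. It climbs the first column from level $1$ to level $N$. It then runs alternately down and up the following columns, between levels $N$ and $2$. The number of columns is even, so it descends the last one, where it continues to level $1$. It returns along level $1$. Every cell is visited once. The cells at levels $3,\dots,N-1$ are crossed vertically, and we call them \emph{straight}.

Choose $r<1/(2N)$ and a smooth function $0\le b\le1$ supported in $[-r,r]$ with $\int b\ge(1-1/N)/N$. Put
\[
V_N(y)=\Big(\int b\Big)^{-1}\oint\prod_{j=1}^mb(y_j-\gamma_j(s))\,\gamma'(s)\,ds .
\]
This field is smooth, and it is divergence-free because $\gamma$ is closed. It is supported in the compact tube $\mathcal T\subset Q$ of points within sup-distance $r$ of $\gamma$.

In a straight cell with center $p$, only the two edges of $\gamma$ at $p$ contribute. There $V_N=\pm\beta_Ne_m$, where $\beta_N=\prod_{j<m}b(y_j-p_j)$ and the sign is the direction of travel. Set $\beta_N=0$ in the other cells. Then $0\le\beta_N\le1$ and $\int_Q\beta_N\ge(1-3/N)(1-1/N)^{m-1}$, so $\beta_N\to1$ in $L^2(Q)$.

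Let $a_p$ be $\varphi(p)$ minus the average of $\varphi$ over the centers of straight cells. This average tends to $0$. Define a continuous function $\zeta_N$ on $\mathcal T$ by following $\gamma$. In a straight cell it is affine in $y_m$, with slope $a_p$ in the direction of travel. In every other cell it is constant. The definition closes up because $\sum a_p=0$. The tube meets cell boundaries only inside the faces crossed by $\gamma$, so $\zeta_N$ is well defined and Lipschitz on $\mathcal T$. Extend it to a Lipschitz function on $Q$. Then $\ip{V_N}{\nabla\zeta_N}$ equals $a_p\beta_N$ on straight cells and $0$ elsewhere, so it converges to $\varphi$ in $L^2(Q)$. \qed

\subsection{Proof of Lemma~\ref{lem:box}}

We use the standard collar of a Lipschitz boundary (compare \cite[Section 4]{HMT}). Patching the inward graph directions by a partition of unity gives a smooth vector field $\xi$ that is uniformly transversal to $\Sigma$. In flow-box coordinates for $\xi$, the set $\Sigma$ is a Lipschitz graph. Hence the signed flow time $\vartheta(x)$ from $\Sigma$ to $x$ is Lipschitz near $\Sigma$, and $\ip\xi{\nabla\vartheta}=1$.

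A fine mollification of $\vartheta$ has $\xi$-derivative at least $1/2$. Its zero set is a smooth compact connected hypersurface $M$ that meets each of these flow lines once. Send $(p,s)$ to the point on the flow line of $p\in M$ where $\vartheta=s$. For all small $\delta$, this maps $M\times[-\delta,\delta]$ onto a neighborhood of $\Sigma$ and is bi-Lipschitz. The sets $\{s=0\}$ and $\{s>0\}$ correspond to $\Sigma$ and $K^\circ$.

It remains to cover most of $M$ by one cube. Fix a Riemannian metric and a point of $M$. The exponential map is a diffeomorphism from a set $\{s\theta:|\theta|=1,\ 0\le s<\rho(\theta)\}$ onto the complement of the cut locus. Here $\rho$ is continuous and positive, and the cut locus is a null set. Choose a smooth positive $\rho'<\rho$ uniformly close to $\rho$. The set $\{s\theta:s\le\rho'(\theta)\}$ is a radial bi-Lipschitz image of $\bar Q$, and its image in $M$ misses arbitrarily little measure. Compose these maps and take $\delta$ small. \qed

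\subsection{Proof of Lemma~\ref{lem:erg}}

Since $\cE_{-J}(u,v)=\cE_J(v,u)$, the adjoint of $P^J_t$ in $L^2(\mu)$ is $P_t^{-J}$. It preserves constants, so $\mu$ is invariant and $P^J_t$ contracts $L^1(\mu)$. For $g\in L^2_0(\mu)$,
\[
\frac d{dt}\|P^J_tg\|^2=-2\|\nabla P^J_tg\|^2 .
\]
The Poincar\'e inequality gives exponential decay. Nash's inequality on $K^\circ$ states that $\|u\|^{2+4/d}\le C\|\nabla u\|^2\|u\|_{L^1(\mu)}^{4/d}$ for mean-zero $u$. It gives
\[
\|P_t^J-\mu\|_{L^1\to L^2}\le Ct^{-d/4},\qquad C=C(K,f).
\]
The same bound holds for the adjoint. Hence the density of $P^J_{2t}(x,\cdot)$ with respect to $\mu$ differs from $1$ by at most $C^2t^{-d/2}$. By continuity of the kernel, this holds for every $x$. Take $t$ large. \qed

\subsection{Proof of Lemma~\ref{lem:eig}}

The Feynman--Kac semigroup $P_t^{J,g}v(x)=\E^x_J[e^{tL_t(g)}v(X_t)]$ is generated in $L^2(\mu)$ by the bounded perturbation $\cL_J+g$. Its adjoint is $P_t^{-J,g}$. By Lemma~\ref{lem:erg}, the kernel of $P_T^{J,g}$ with respect to $\mu$ lies between $\frac12e^{-MT}$ and $\frac32e^{MT}$.

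By Jentzsch's theorem, the spectral radius $e^{\lambda T}$ of such an operator is a simple eigenvalue of the operator and of its adjoint, with positive eigenfunctions $\phi$ and $\phi^*$. The semigroups preserve these eigenlines, so they act on them by $e^{\lambda t}$. This gives \eqref{eq:eig}. The kernel bounds give $\sup\phi\le3e^{2MT}\inf\phi$, and likewise for $\phi^*$. Normalizing $\mu(\phi)=\mu(\phi\phi^*)=1$ yields the two-sided bounds.

For $t\ge T$ and every $x$, the quantity $P_t^{J,g}1(x)$ is within a factor $2e^{MT}$ of $\mu(P_{t-T}^{J,g}1)$. The latter is within a factor $3e^{2MT}$ of $\mu(P^{J,g}_{t-T}\phi)=e^{\lambda(t-T)}$. Since $|L_t(g)|\le M$, it follows that $|\lambda|\le M$, and then that \eqref{eq:mgf} holds for $t\ge T$. For $t<T$, the left side of \eqref{eq:mgf} is at most $2MT$. \qed

\subsection{Proof of Lemma~\ref{lem:rate}}

\textbf{(a)} Let $F\perp G_h$. Then $q=hFe^{-f}\mathbf 1_K\in L^1(\R^d)$ is divergence-free. We claim that
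\begin{equation}\label{eq:k}
\int\ip q{\nabla k}\,k^{-1}\,dx=0\qquad\text{if $k\in H^1$ and $k\ge c(1+h)$ for some $c>0$}.
\end{equation}
Extend $k$ to a function in $H^1_{\rm loc}(\R^d)$ with $k\ge c$. For a standard mollifier $\eta_\varepsilon$, put $q_\varepsilon=q*\eta_\varepsilon$ and $k_\varepsilon=(k^2*\eta_\varepsilon)^{1/2}$. Then $\int\ip{q_\varepsilon}{\nabla k_\varepsilon}k_\varepsilon^{-1}dx=0$, and the integrand converges a.e.\ to the one in \eqref{eq:k}. By Cauchy--Schwarz,
\[
|q_\varepsilon/k_\varepsilon|^2\le|q/k|^2*\eta_\varepsilon,\qquad|\nabla k_\varepsilon|^2\le|\nabla k|^2*\eta_\varepsilon .
\]
Both right sides converge in $L^1_{\rm loc}$, so the integrands are uniformly integrable. This proves \eqref{eq:k}.

Apply it to $k=(1+h)e^\omega$ and to $k=1+h$, and subtract. We get $F\perp h\nabla\omega$, so $h\nabla\omega\in G_h$. If $\omega$ is $\log h$ truncated at $\pm n$, then $h\nabla\omega=\mathbf 1_{\{e^{-n}<h<e^n\}}\nabla h$. This tends to $\nabla h$ in $L^2$, so $\nabla h\in G_h$.

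\textbf{(b)} Since $\nabla h\in G_h$ and $\nabla h\perp J\nabla h$, the vectors $\nabla h$ and $\Pi_h(J\nabla h)$ are orthogonal. This gives the formula, and therefore
\[
I_J(\nu)=\sup_{\omega\in C^\infty(K)}\Big\{2\ip{\nabla\omega}{(\Id+J)h\nabla h}_\mu-\int|\nabla\omega|^2h^2\,d\mu\Big\}.
\]
The set $\{I_S<\infty\}$ is convex, and $h^2$ and $h\nabla h$ are affine in $\nu$. So $I_J$ is convex. On a level set, $h$ is bounded in $H^1$, so every sequence has a subsequence converging weakly in $H^1$ and strongly in $L^2$. Each expression in braces converges along it. This proves compactness.

\textbf{(c)} Let $\psi$ be smooth. Since $\ip{\nabla h}{J\nabla h}=0$, we have $\ip{h\nabla\psi}{J\nabla h}_\mu=\cA_J(h\psi,h)$. This vanishes if $h\in\cN(J)$. In general, put $u=h-\log(1+h)$ and $\omega=\psi/(1+h)$. Then
\[
h\nabla\omega=\frac h{1+h}\nabla\psi-\frac{h\psi}{(1+h)^2}\nabla h\in G_h,\qquad \cA_J(\psi,u)=\ip{h\nabla\omega}{J\nabla h}_\mu .
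\]
Hence $|\cA_J(\psi,u)|\le\sqrt{I_A(\nu)}\,(\|\nabla\psi\|_\infty+\|\psi\|_\infty\|\nabla h\|)$. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

Let $\omega=\log\phi$. For bounded $h\in H^1$, the choice $v=h^2/\phi$ in \eqref{eq:eig} gives
\begin{equation}\label{eq:pic}
2\ip{h\nabla\omega}{(\Id+J)\nabla h}_\mu-\|h\nabla\omega\|^2=\mu((g-\lambda)h^2).
\end{equation}
For general $0\le h\in H^1$, apply this to $h_n=\min(h,n)$. It shows that $\|h_n\nabla\omega\|$ is bounded. So $h\nabla\omega\in L^2$, and \eqref{eq:pic} passes to the limit. By Lemma~\ref{lem:rate}(a), $h\nabla\omega\in G_h$. The same argument applies to $\phi^*$ and $-J$.

For $\nu=h^2\mu$, define
\[
D_+=\Pi_h(\Id+J)\nabla h-h\nabla\log\phi,\qquad D_-=\Pi_h(\Id-J)\nabla h-h\nabla\log\phi^* .
\]
By \eqref{eq:rate} we have $I_{-J}=I_J$. Expanding the squares therefore gives
\begin{equation}\label{eq:D}
I_J(\nu)-\nu(g)+\lambda=\|D_+\|^2=\|D_-\|^2 .
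\end{equation}

Let $h_g=\sqrt{\phi\phi^*}$. If $h=h_g$, then for smooth $\psi$ the product rule and \eqref{eq:eig} give
\[
2\ip{h\nabla\psi}{D_+}_\mu=\cE_J(\psi\phi,\phi^*)-\cE_J(\phi,\psi\phi^*)=0 .
\]
Since $D_+\in G_h$, it follows that $D_+=0$. With \eqref{eq:D}, this proves the variational formula and shows that $\nu_g$ is a maximizer.

For general $h$ put $w=h/h_g$. The field $J$ cancels in the sum $D_++D_-=2h_g\nabla w$. Since $h_g$ is bounded above and below, $\nu_g$ satisfies a Poincar\'e inequality with a constant $c=c(K,f,M)>0$. Hence
\[
I_J(\nu)-\nu(g)+\lambda\ge\int|\nabla w|^2d\nu_g\ge c\,(1-\nu_g(w)^2)\ge\frac c2\,\nu_g((w-1)^2)\ge\frac c8\,\nu_g(|w^2-1|)^2 .
\]
Here we used $w\ge0$, $\nu_g(w^2)=1$ and Cauchy--Schwarz. With $s=\nu_g(|w^2-1|)$, we obtain
\[
\nu(g+g')-I_J(\nu)\le\lambda+\nu_g(g')+s\|g'\|_\infty-cs^2/8 .
\]
Maximizing over $\nu$ gives the upper bound in \eqref{eq:c11} with $C=2/c$. The choice $\nu=\nu_g$ in the variational formula for $g+g'$ gives the lower bound. \qed

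\subsection{Proof of Lemma~\ref{lem:lam}}

Consider the matrix fields $A$ on $K^\circ$ with $\ip{A\xi}\xi\ge|\xi|^2$ and $\ip{A^{-1}\xi}\xi\ge|\xi|^2/(1+\kappa^2)$. They include all $\Id-J$ with $\|J\|_\infty\le\kappa$. We use three facts about H-convergence in this class \cite{MT,Tartar}.
\begin{enumerate}[label=(H\arabic*)]
\item It is metrizable and is implied by a.e.\ convergence. It is local: it passes to open subsets, and it can be checked on finitely many disjoint open sets that cover $K^\circ$ up to a null set.
\item If $A_n$ H-converges to $A$, $u_n\rightharpoonup u$ in $H^1$ and $\nabla\cdot(A_n\nabla u_n)$ is bounded in $L^2$, then $A_n\nabla u_n\rightharpoonup A\nabla u$ in $L^2$.
\item If $A$ is a periodic function of one variable, then $A(nx_k)$ H-converges to a constant matrix. The limit is determined by averaging the quantities $1/A_{kk}$, $A_{ik}/A_{kk}$, $A_{kj}/A_{kk}$ and $A_{ij}-A_{ik}A_{kj}/A_{kk}$, for $i,j\ne k$.
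\end{enumerate}

Let $\mathcal H$ be the H-closure of $\{\Id-J:J\in\cJ,\ \|J\|_\infty\le\kappa\}$. Cutoff and mollification preserve the norm bound. So by (H1), smooth compactly supported $J$ already generate $\mathcal H$. Let $\mathcal H_0$ be the set of matrices obtained from constant matrices $\Id-J$ in this class by repeatedly laminating two matrices as in (H3). By (H1), $\mathcal H_0\subset\mathcal H$. The set $\mathcal H_0$ is invariant under permutations of the coordinates.

Start from the block-diagonal matrices with $\lfloor d/2\rfloor$ blocks $\left(\begin{smallmatrix}1&\pm\kappa\\\mp\kappa&1\end{smallmatrix}\right)$, and a last entry $1$ if $d$ is odd. Laminate the two signs of one block in equal proportions, in the direction of its first coordinate. By (H3), this block becomes $\operatorname{diag}(1,1+\kappa^2)$ and the others are unchanged. Treating the blocks in turn gives a diagonal matrix $D\in\mathcal H_0$ with trace $dc$, where $c=c_d(\kappa)$.

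If $D\ne c\,\Id$, choose $i,j$ with $D_{ii}<c<D_{jj}$. Since $d\ge3$, there is a third index $k$. Laminate $D$, in the direction $e_k$, with the matrix in which these two entries are swapped. By (H3), the result is the corresponding convex combination. Choose the proportions so that the $i$th entry becomes $c$. The trace is unchanged, so after at most $d-1$ steps we obtain $c\,\Id\in\mathcal H$.

Choose smooth compactly supported $J_n$ with $\|J_n\|_\infty\le\kappa$ such that $A_n=\Id-J_n$ H-converges to $c\,\Id$. For $u_n$ as in the lemma,
\[
\nabla\cdot(A_n\nabla u_n)=\cL_{J_n}u_n+\ip{\nabla f}{A_n\nabla u_n}
\]
is bounded in $L^2$. Since $\cE_{J_n}(u_n,v)=\ip{A_n\nabla u_n}{\nabla v}_\mu$, the conclusion follows from (H2). \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Fix a closed ball $B\subset K^\circ$ and a nonzero radial function $0\le u\in C_c^\infty(B(0,1))$. For small $r$ put $u_z(x)=u((x-z)/r)$, and for $z\in B$ put
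\[
h_z=(1+ru_z)/\|1+ru_z\| .
\]
Only the values of $J$ on the $r$-neighborhood $B'$ of $B$ enter $I_J(\nu_z)$, so we set $J=0$ off $B'$. Let $|\cdot|_2$ be the norm of $L^2(\R^d,dx)$, let $\Pi$ be the projection onto gradients in that space, and let $F_z=J\nabla u_z$.

\smallskip\noindent\emph{Step 1: localization.}
We show that, as $r\to0$, uniformly in $z\in B$ and $\|J\|_\infty\le\kappa$,
\begin{equation}\label{eq:loc}
\sqrt{I_A(\nu_z)/I_S(\nu_z)}\le|\Pi F_z|_2/|\nabla u_z|_2+o(1).
\end{equation}
Let $\psi$ be smooth and $E=\int_{B(z,\sqrt r)}|\nabla\psi|^2dx$. There are $M=\lfloor\frac12\log_2(1/r)\rfloor$ disjoint dyadic annuli around $z$ between the radii $r$ and $\sqrt r$. One of them carries energy at most $E/M$. Subtract from $\psi$ its mean on that annulus, and cut it off across the annulus. By the scale-invariant Poincar\'e inequality, the resulting compactly supported function has energy at most $(1+C/M)E$. Its gradient equals $\nabla\psi$ on the support of $F_z$. Thus
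\[
\Big|\int\ip{\nabla\psi}{F_z}\,dx\Big|\le(1+o(1))\,|\Pi F_z|_2\sqrt E .
\]
On $B(z,\sqrt r)$ we have $h_z=1+o(1)$, and the density of $\mu$ is $(1+o(1))\varrho$ with $\varrho=e^{-f(z)}/Z$. Consequently,
\begin{gather*}
|\ip{h_z\nabla\psi}{J\nabla h_z}_\mu|\le r\varrho\big(|\Pi F_z|_2+o(1)|\nabla u_z|_2\big)\sqrt E,\\
\|h_z\nabla\psi\|^2\ge(1-o(1))\varrho E,\qquad I_S(\nu_z)=(1+o(1))r^2\varrho\,|\nabla u_z|_2^2 .
\end{gather*}
Taking the supremum over $\psi$ with $\|h_z\nabla\psi\|\le1$ gives \eqref{eq:loc}.

\smallskip\noindent\emph{Step 2: averaging over the center.}
Apply Plancherel's theorem in $x$ and then in $z$. Since $\hat J(p)$ is skew-symmetric, $(p+k)^\top\hat J(p)k=-k^\top\hat J(p)p$, and we find
\[
\int_{\R^d}|\Pi F_z|_2^2\,dz=\iint\frac{|k^\top\hat J(p)p|^2}{|p+k|^2}\,|\hat u_0(k)|^2\,dk\,dp .
\]
The function $|\hat u_0|$ is radial, and the real and imaginary parts of $\hat J(p)p$ are orthogonal to $p$. Let $\theta$ be the angle between $k$ and $p$. Using $\int_0^\pi\sin^d\theta\,d\theta=\frac{d-1}d\int_0^\pi\sin^{d-2}\theta\,d\theta$, the mean of the fraction over $|k|=\rho$ is
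\[
\frac{\rho^2|\hat J(p)p|^2}d\cdot\frac{\int_0^\pi(|p|^2+\rho^2+2\rho|p|\cos\theta)^{-1}\sin^d\theta\,d\theta}{\int_0^\pi\sin^d\theta\,d\theta}.
\]
The second factor is the mean of $|x|^{-2}$ over a sphere in $\R^{d+2}$ whose center has norm $|p|$. The function $|x|^{-2}$ is superharmonic in $\R^{d+2}$, so this mean is at most $|p|^{-2}$.

In terms of the Hilbert--Schmidt norm, skew-symmetry gives
\[
|\hat J(p)p|^2\le\tfrac12|\hat J(p)|^2_{\rm HS}|p|^2,\qquad |J(x)|_{\rm HS}^2\le2\lfloor d/2\rfloor\kappa^2 .
\]
Therefore
\[
\int_B|\Pi F_z|_2^2\,dz\le\frac{|\nabla u_0|_2^2}{2d}\int|J|_{\rm HS}^2\,dx\le(c_d(\kappa)-1)\,|B'|\,|\nabla u_0|_2^2 .
\]
So some $z\in B$ satisfies $|\Pi F_z|_2^2/|\nabla u_z|_2^2\le(c_d(\kappa)-1)|B'|/|B|$. Since $|B'|/|B|\to1$, \eqref{eq:loc} proves the lemma once $r$ is small, and the choice of $r$ does not depend on $J$. \qed

\end{document}
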